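\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\bG}{\mathbb G}
\newcommand{\Us}{U_{\rm sec}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The value of a secret signal in a reputation game on cyber-security}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cyber-security game of Han and Choi, the attacker watches the signal by which she is monitored. We ask what the defender gains by keeping it secret. We show that the game with a secret signal has an equilibrium in mixed strategies, and that for all parameter values secrecy saves less than $\sigma/\sqrt{2\pi r}$ per attack, where $\sigma$ is the noise intensity and $r$ is the termination rate. This constant is the best possible. We also allow the attacker any non-anticipating information about the noise. As attacks become rare, with a sufficiently large bound on the attack intensity, the saving per attack converges to half the Gini mean difference of the discounted noise, conditional on all that she eventually observes.
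\end{abstract}

\section{Introduction}

An intruder who steals data over many months would like to know how suspicious she looks. With that knowledge, she can slow down when ordinary traffic happens to be heavy and speed up when it is light. A security manager can deny it to her by isolating the monitoring system and its logs. Isolation is costly, and it is often imperfect because logs leak with noise or with delay. The manager therefore needs to know how much secrecy is worth, and which leaks destroy its worth.

Han and Choi \cite{HC} model such an intrusion as a reputation game. An attacker adds a drift to a Brownian signal, and a defender decides when to block a suspect who may be innocent. Their explicit equilibrium depends on the signal being public, since the attack intensity is a function of the defender's current suspicion. If the signal is secret, then the attacker only has a belief about that suspicion, and this belief depends on her own past actions. The one-dimensional state variable of \cite{HC} is no longer available.

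The informed player also sees the signal in the closest related models: the deception game of \cite{AS}, the fraud detection game of \cite{ELO}, and the stopping game of \cite{EGMSW}, where transparency refers to the signal-to-noise ratio. Private monitoring in continuous time is studied in \cite{CK}, for linear-quadratic-Gaussian signaling to a myopic receiver. In \cite{RNT}, a covert adversary chooses a constant drift against a change detector. In \cite{PP}, security by obscurity is studied through its effect on who searches for vulnerabilities. As far as we know, public and secret signals have not been compared in the game of \cite{HC}.

We make this comparison without solving for the secret equilibrium. We measure the defender's saving per attack, that is, after division by the prior attack probability. Our first theorem shows that the saving is less than $\sigma/\sqrt{2\pi r}$ for every prior, false alarm cost and intensity bound, although the cost per attack is unbounded over these parameters. The constant is sharp. When the public game does not end at once, we also determine exactly when the saving is zero. Our second theorem concerns rare attacks or costly false alarms, with an intensity bound that grows at a stated logarithmic rate or faster. It gives the limit of the saving for every exogenous, non-anticipating flow of information to the attacker. In this limit, a single chi-square rule is optimal against all such flows, and a signal that leaks with a fixed delay is no better for the defender than a public one.

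Section 2 describes the model. Section 3 explains the main idea and states the two theorems, which are proved in Sections 4 and 5. Section 6 gives examples and evaluates secrecy at the parameters calibrated in \cite{HC}. Section 7 concludes.

\section{The Model}

The primitives are those of \cite{HC}. The suspect is an attacker with probability $q_0\in(0,1)$ and is innocent otherwise. An attacker chooses intensities $\Delta_t\in[0,M]$, where $0<M<\infty$, and the defender observes
\[
Y^\Delta_t=\int_0^t\Delta_s\,ds+\sigma W_t ,
\]
where $\sigma>0$ and $W$ is a standard Brownian motion. An innocent suspect generates $Y^0=\sigma W$. The game ends when the defender blocks the suspect, or at an independent exponential time with rate $r>0$. Until then, the attacker gains and the defender loses $\Delta_t\,dt$. Blocking an innocent suspect costs $l>0$.

We change only what the attacker knows. An \emph{information structure} is a filtration $\bG=(\GG_t)_{t\ge0}$ such that $W$ is a Brownian motion with respect to $(\FF^W_t\vee\GG_t)_{t\geq 0}$. The pair $(W,\bG)$ is independent of the suspect's type and of the termination time. Since the attacker can subtract her own actions, the \emph{public game} is the case $\GG_t=\FF^W_t$. The \emph{secret game} is the case in which $\bG$ is trivial.

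The players may randomize with uniform variables $\xi_A$ and $\xi_D$, independent of each other and of everything else. An \emph{attack} is a $[0,M]$-valued process that is progressively measurable for $(\GG_t\vee\sigma(\xi_A))_{t\geq 0}$. A deterministic attack is called a \emph{schedule}. A \emph{rule} is a stopping time $\tau=\tau(Y,\xi_D)$ of the right-continuous filtration generated by the signal and $\xi_D$. By Girsanov's theorem, the laws of all $Y^\Delta$ are equivalent on bounded time intervals, so rules may be defined by stochastic integrals against $Y$. We write $(\FF_t)$ for the augmented filtration generated by $W,\bG,\xi_A$ and $\xi_D$.

Integrating out the termination time, the attacker's profit, the false alarm probability and the defender's cost are
\[
D(\Delta,\tau)=\E\int_0^{\tau(Y^\Delta,\xi_D)}e^{-rt}\Delta_t\,dt,\qquad
F(\tau)=\E\, e^{-r\tau(Y^0,\xi_D)},\qquad J=q_0D+(1-q_0)\,l\,F .
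\]

\begin{definition}
A pair $(\Delta,\tau)$ is an equilibrium if $\Delta$ maximizes $D(\cdot,\tau)$ over all attacks and $\tau$ minimizes $J(\Delta,\cdot)$ over all rules.
\end{definition}

Since $F$ does not depend on $\Delta$, the equilibria are the saddle points of $J$. (A similar reduction is used for a static game in \cite{DLM}.) Hence every equilibrium costs the defender
\[
U_{\bG}:=\inf_\tau\sup_\Delta J(\Delta,\tau).
\]
We write $\Us$ for this number in the secret game.

We use the following results on the public game \cite[Lemma 3.1, Propositions 3.2 and 4.1]{HC}. There are an explicit threshold $p\in(0,1)$ and a Lipschitz function $\alpha:[0,1]\to(0,M]$ such that, with
\begin{equation}\label{q}
dq_t=\sigma^{-2}q_t(1-q_t)\alpha(q_t)\big(dY_t-q_t\alpha(q_t)\,dt\big),\qquad \tau_p=\inf\{t:q_t\ge p\},
\end{equation}
the pair $(\alpha(q_t),\tau_p)$ is an equilibrium. It remains one under independent randomization, as we see by conditioning on $\xi_A$ or $\xi_D$. Denote its profit by $V(q_0)$ and its cost by $U(q_0)$. If $r\sigma^2\ge M^2$, then $\alpha\equiv M$. If $r\sigma^2<M^2$, then $U$ is continuous on $[0,p]$ and $C^2$ on $(0,p)$, $U(p)=l(1-p)$, and there is $q^*\in(0,p)$ such that
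\begin{equation}\label{HCU}
\begin{gathered}
-rU+\tfrac{1}{2\sigma^2}q^2(1-q)^2\alpha^2U''+q\alpha=0\quad\text{on }(0,p),\\
\alpha=M\ \text{ on }(0,q^*],\qquad \alpha=2rU/q<M\ \text{ on }(q^*,p).
\end{gathered}
\end{equation}
The identity $\alpha=2rU/q$ follows by inserting their value of $p$ into their formulas for $\alpha$ and $U$. In the same case, the function $\lambda:=1+\sigma^{-2}q(1-q)\alpha V'$ is positive on $(0,q^*)$ and zero on $[q^*,p)$, and their application of It\^o's formula to $V$ gives, for every attack,
\begin{equation}\label{HCV}
D(\Delta,\tau_p)=V(q_0)-\E\int_0^{\tau_p}e^{-rt}\lambda(q_t)(M-\Delta_t)\,dt .
\end{equation}

\section{Equilibrium Analysis}

\subsection{The Attacker's Exposure Budget}

Replace $t$ by $2rt$ and $Y$ by $\sqrt{2r}\,Y/\sigma$, measure intensities in units of $\sigma\sqrt{2r}$, and measure money in units of $\sigma/\sqrt{2r}$. This reduces the game to the \emph{normalized} case $\sigma=1$, $r=\frac12$, in which
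\begin{equation}\label{K}
J/q_0=D+KF,\qquad\text{with }\ K:=\frac{(1-q_0)\,l\sqrt{2r}}{q_0\,\sigma}\ \text{ in the original parameters}.
\end{equation}
We use the normalization in this subsection. For an attack $\Delta$, define the gain, the \emph{exposure} and the log-likelihood process by
\[
A_t=\int_0^te^{-s/2}\Delta_s\,ds,\qquad I_t=\int_0^t\Delta_s^2\,ds,\qquad \ell_t=\int_0^t\Delta_s\,dW_s+\tfrac12I_t ,
\]
and let $\eta_h=\inf\{t:\ell_t\ge h\}$. Let $\psi(x)$ be the largest value of $A_\infty$ over schedules with $I_\infty\le x$. For an auxiliary independent Brownian motion $\beta$ and $j\ge0$, let
\[
H_j=\inf\{x\ge0:\beta_x+x/2=j\},\qquad \Psi(j)=\E\,\psi(H_j).
\]
Recall that $\E H_j=2j$ and that $(H_j)_{j\ge0}$ has stationary independent increments.

\begin{lemma}\label{tech}
(1) $\psi(x)=\sqrt x$ for $x\le M^2$, and $\psi(x)=2M-Me^{(1-x/M^2)/2}$ for $x\ge M^2$. In particular, $\psi$ is increasing, $\psi(x)\le\sqrt x$, and $|\psi(x)-\psi(x')|\le|\sqrt x-\sqrt{x'}|$.

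(2) For every attack, $s\le t\le\infty$ with $s<\infty$, and $x\ge0$,
\[
A_t-A_s\le e^{-s/2}\psi(I_t-I_s),\qquad A_t+e^{-t/2}\psi(x)\le\psi(I_t+x).
\]

(3) Let $\tau$ be an $(\FF_t)$-stopping time. On $\{\tau<\eta_h\}$ and given $\FF_\tau$, the variable $I_{\eta_h}-I_\tau$ is stochastically dominated by $H_{h-\ell_\tau}$. If the attack after $\tau$ is $\FF_\tau$-measurable, it has the conditional law of $H_{h-\ell_\tau}\wedge(I_\infty-I_\tau)$.
\end{lemma}
\begin{proof}
The schedule $\min\{M,ce^{-t/2}\}$ maximizes $e^{-t/2}\Delta-\Delta^2/(2c)$ at each $t$, so it is optimal for its own total exposure. Varying $c$ gives the formula in (1). The derivative of $w\mapsto\psi(w^2)$ is $1$ or $(w/M)e^{(1-w^2/M^2)/2}\le1$, which gives the rest of (1). Part (2) follows by shifting and by concatenating schedules. For (3), the Dambis--Dubins--Schwarz theorem \cite[Section 3.4]{KS} gives $\ell_{\tau+t}-\ell_\tau=\beta_x+x/2$ at $x=I_{\tau+t}-I_\tau$, where $\beta$ is a Brownian motion independent of $\FF_\tau$ on an extension of the probability space.
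\end{proof}

The following heuristic guides the proofs. A defender who blocks at $\eta_h$ hands the attacker a random exposure budget $H_h$, whose law she cannot influence. If she knew the budget in advance, she would earn $\psi(H_h)$. If she learns nothing about it, she can still do as well as someone who knows her budget but receives the smaller of two independent draws. For large $h$, the variable $\sqrt{H_h}$ is nearly normal with variance one, so the second draw costs about $1/\sqrt\pi$.

The use of exposure as a clock is standard in sequential analysis \cite{Mou}. Spending an unknown budget is a form of the unknown reserve problem \cite{Lou}, and the comparison with a clairvoyant player is in the spirit of prophet inequalities \cite{HK}.

\subsection{The Value of Secrecy}

We state the results in the original parameters.

\begin{theorem}\label{main}
Let $\sigma,r,l,M\in(0,\infty)$ and $q_0\in(0,1)$.

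(1) The secret game has an equilibrium, possibly in mixed strategies.

(2) The defender's equilibrium costs in the public and secret games satisfy
\begin{equation}\label{bound}
0\le\frac{U(q_0)-\Us}{q_0}<\frac{\sigma}{\sqrt{2\pi r}} .
\end{equation}
In fact, there is a schedule $\delta$ with $\inf_\tau J(\delta,\tau)>U(q_0)-q_0\sigma/\sqrt{2\pi r}$.

(3) If $q_0<p$, then $\Us=U(q_0)$ if and only if $r\sigma^2\ge M^2$.

(4) For fixed $\sigma,r$ and $l$, the supremum of the ratio in \eqref{bound} over $q_0$ and $M$ is $\sigma/\sqrt{2\pi r}$.
\end{theorem}

For a general information structure, let $Z=\sigma\int_0^\infty e^{-rt}dW_t$ and $\GG_\infty=\bigvee_t\GG_t$. Let $Z'$ be a conditionally independent copy of $Z$ given $\GG_\infty$, and define
\[
\gamma(\bG):=\tfrac12\,\E|Z-Z'|=\E\max\{Z,Z'\}.
\]

\begin{theorem}\label{gini}
Fix $\sigma,r$ and an information structure $\bG$, and let $K$ be as in \eqref{K}. As $K\to\infty$, uniformly over $M\ge2\sigma\sqrt{r\log K}$,
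\begin{equation}\label{expansion}
\frac{U_{\bG}}{q_0}=\sigma\sqrt{\frac{\log K}{r}}-\gamma(\bG)+o(1),\qquad\text{and hence}\qquad \frac{U(q_0)-U_{\bG}}{q_0}\to\gamma(\bG).
\end{equation}
The defender can guarantee this cost per attack, up to $o(1)$, with a rule that depends on neither $\bG$ nor $M$. The attacker's profit in any equilibrium has the same expansion as $U_{\bG}/q_0$.
\end{theorem}

Parts (1)--(3) of Theorem \ref{main} are proved in Section 4, and Theorem \ref{gini} is proved in Section 5. The second statement in \eqref{expansion} follows from the first because $\gamma=0$ in the public game. In the secret game, $Z$ and $Z'$ are independent with law $N(0,\sigma^2/(2r))$, so $\gamma=\sigma/\sqrt{2\pi r}$. This gives Theorem \ref{main}(4).

\begin{remark}
The bound $M$ has to grow in Theorem \ref{gini}, since never blocking costs at most $M/r$ per attack. We do not claim that an exact equilibrium exists for every $\bG$. The proof shows that $\sup_\Delta\inf_\tau J/q_0$ also has the expansion \eqref{expansion}.
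\end{remark}

\section{Proof of Theorem \ref{main}}

We first prove part (2), in the normalized game. Lemma \ref{early} shows that the defender cannot profit from blocking before a suitable $\eta_h$. Lemma \ref{average} constructs the schedule, and Lemma \ref{twodraws} bounds the price of the second draw. Proposition \ref{sandwich} combines them. Parts (1) and (3) are Propositions \ref{exist} and \ref{strict}.

\begin{lemma}\label{early}
Suppose that $h>0$ satisfies $\Psi(j)\le Ke^{j-h}$ for all $j>0$. Then, for every information structure, attack $\Delta$ and rule $\tau$,
\[
D(\Delta,\tau)+KF(\tau)\ge\E A_{\eta_h}.
\]
\end{lemma}
\begin{proof}
Write $\tau$ for $\tau(Y^\Delta,\xi_D)$. Under the measure with density $e^{-\ell_t}$ on $\FF_t$, the process $Y^\Delta$ is a Brownian motion on $[0,t]$, independent of $\xi_D$. Optional sampling and the limit $t\to\infty$ give
\begin{equation}\label{girsanov}
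F(\tau)=\E\big[e^{-\tau/2-\ell_\tau};\,\tau<\infty\big].
\end{equation}
By parts (2) and (3) of Lemma \ref{tech},
\[
\E(A_{\eta_h}-A_\tau)^+\le\E\big[e^{-\tau/2}\Psi(h-\ell_\tau);\,\tau<\eta_h\big]\le K\,\E\big[e^{-\tau/2-\ell_\tau};\,\tau<\infty\big]=KF(\tau).
\]
Since $D(\Delta,\tau)=\E A_\tau$, the claim follows.
\end{proof}

For a schedule $\delta$, let $g(x)=\int_0^\infty e^{-t/2}\delta_t1_{\{I_t\le x\}}dt$ be its gain within the budget $x$.

\begin{lemma}\label{average}
Let $H$ and $H'$ be independent and identically distributed in $(0,\infty)$. There is a schedule, depending measurably on the law of $H$, such that $\E g(H)\ge\E\,\psi(H\wedge H')$.
\end{lemma}
\begin{proof}
For $x>0$, put $m=x\wedge M^2$ and
\[
f_x(u)=\frac1m\exp\Big(-\frac{u\wedge(x-m)}{m}\Big)1_{\{u<x\}},\qquad u>0 .
\]
This function describes the optimal schedule for the known budget $x$. Direct integration shows that it is a nonincreasing probability density with
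\[
\int_u^\infty f_x\le M^2f_x(u),\qquad \int_0^\infty\sqrt{f_x}=\psi(x).
\]
Let $X=H\wedge H'$, $f(u)=\E f_X(u)$ and $y(u)=\int_u^\infty f$. Then $y(0)=1$ and $y\le M^2f$. The map $-\log y$ is therefore an increasing bijection from $\{y>0\}$ onto $[0,\infty)$, with derivative $f/y\ge M^{-2}$ almost everywhere. Let $t\mapsto I_t$ be its inverse, which is Lipschitz, and set
\[
\delta_t=\sqrt{y(I_t)/f(I_t)}\in[0,M],\qquad t>0 .
\]
These formulas are measurable in the law of $H$. Since $\delta_t^2=I_t'$ almost everywhere, $I$ is the exposure of $\delta$. Since $e^{-t}=y(I_t)$, we have $e^{-t/2}\delta_t=\sqrt{f(I_t)}\,I'_t$, and so $g(x)=\int_0^x\sqrt f$. The Cauchy--Schwarz inequality gives
\[
\E\sqrt{f_X(u)}=\E\big[\sqrt{f_X(u)}\,1_{\{X>u\}}\big]\le\sqrt{f(u)\,\PP(X>u)}=\sqrt{f(u)}\;\PP(H>u).
\]
The integral over $u$ of the left side is $\E\psi(X)$, and that of the right side is $\E g(H)$.
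\end{proof}

\begin{lemma}\label{twodraws}
If $h>0$ and $H_h'$ is an independent copy of $H_h$, then $\E\big|\sqrt{H_h}-\sqrt{H'_h}\big|<2/\sqrt\pi$.
\end{lemma}
\begin{proof}
The density of $H_h$ is $h(2\pi x^3)^{-1/2}\exp(-(h-x/2)^2/(2x))$. Put $z=\sqrt{2h}$ and $\sqrt{H_h}=ze^{s}$. Then $s$ has density $(2\pi)^{-1/2}ze^{-s}\exp(-\frac12z^2\sinh^2s)$ on $\mathbb R$. Substituting $s=u+v$ and $s'=u-v$, we obtain
\[
\E\big|\sqrt{H_h}-\sqrt{H'_h}\big|=\frac{2z^3}{\pi}\iint e^{-u}\,|\sinh v|\;e^{-z^2(\sinh^2u\cosh^2v+\cosh^2u\sinh^2v)}\,du\,dv .
\]
By symmetry in $u$, we may replace $e^{-u}$ by $\cosh u$. Since $\cosh>1$ away from zero, the expression is strictly less than
\[
\frac{2z^3}{\pi}\int\cosh u\;e^{-z^2\sinh^2u}du\int|\sinh v|\cosh v\;e^{-z^2\sinh^2v}dv=\frac{2z^3}{\pi}\cdot\frac{\sqrt\pi}{z}\cdot\frac1{z^2}=\frac2{\sqrt\pi}.\qedhere
\]
\end{proof}

By Lemma \ref{tech}(1) and Jensen's inequality, $|\Psi(j)-\Psi(j')|\le\sqrt{2|j-j'|}$. Also $\Psi(0)=0$ and $\Psi(j)>0$ for $j>0$. Hence $e^{-j}\Psi(j)$ attains its maximum at some $j_*>0$. Let $K_*=\Psi(j_*)$. The point of this choice is that one budget then bounds both games.

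\begin{proposition}\label{sandwich}
If $K\ge K_*$ and $h=j_*+\log(K/K_*)$, then some schedule $\delta$ satisfies
\begin{equation}\label{chain}
\E\,\psi(H_h\wedge H_h')\le\inf_\tau\frac{J(\delta,\tau)}{q_0}\le\frac{\Us}{q_0}\le\frac{U(q_0)}{q_0}\le\E\,\psi(H_h).
\end{equation}
For every $K>0$, Theorem \ref{main}(2) holds.
\end{proposition}
\begin{proof}
The two middle inequalities hold for every schedule and every $K$, because a schedule is an attack in the secret game, and an attack in the secret game is one in the public game.

\medskip
{\bf Step 1: the first inequality.} The choice of $j_*$ gives $\Psi(j)\le K_*e^{j-j_*}=Ke^{j-h}$ for all $j>0$. Let $\delta$ be the schedule of Lemma \ref{average} for $H=H_h$. By Lemma \ref{early} and Lemma \ref{tech}(3), every rule satisfies
\[
J(\delta,\tau)/q_0\ge\E A_{\eta_h}=\E g(H_h)\ge\E\,\psi(H_h\wedge H'_h).
\]

{\bf Step 2: the last inequality.} Consider the public equilibrium attack $\Delta_t=\alpha(q_t)$. For this attack, $\ell_t=\int_0^t\alpha(q_s)\,dY_s-\frac12\int_0^t\alpha(q_s)^2ds$ is a functional of the signal. Thus $\eta:=\eta_{h-j_*}$ is a rule, and it costs at least $U(q_0)$. We have $Ke^{-\ell_\eta}=K_*=\E\psi(H'_{j_*})$ on $\{\eta<\infty\}$, where $H'_{j_*}$ is an independent copy of $H_{j_*}$. By \eqref{girsanov} and parts (2) and (3) of Lemma \ref{tech},
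\[
\frac{U(q_0)}{q_0}\le\E\big[A_\eta+e^{-\eta/2}\psi(H'_{j_*})\big]\le\E\,\psi(I_\eta+H'_{j_*})\le\E\,\psi(H_{h-j_*}+H'_{j_*})=\E\,\psi(H_h).
\]

{\bf Step 3: the constant.} The two ends of \eqref{chain} differ by $\frac12\E|\psi(H_h)-\psi(H'_h)|$. By Lemma \ref{tech}(1) and Lemma \ref{twodraws}, this is less than $1/\sqrt\pi$, which is $\sigma/\sqrt{2\pi r}$ in the original units. This proves Theorem \ref{main}(2) for $K\ge K_*$.

If $K<K_*$, let $\delta$ be the schedule constructed for $K_*$, for which $h=j_*$. Then
\[
\inf_\tau\,\big(D(\delta,\tau)+KF(\tau)\big)\ge\frac K{K_*}\inf_\tau\,\big(D(\delta,\tau)+K_*F(\tau)\big)>\frac K{K_*}\Big(K_*-\frac1{\sqrt\pi}\Big)>K-\frac1{\sqrt\pi}.
\]
Blocking at time zero shows that $U(q_0)/q_0\le K$, and the proof is complete.
\end{proof}

The next two propositions do not use the normalization.

\begin{proposition}\label{exist}
The secret game has an equilibrium.
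\end{proposition}
\begin{proof}
The set $\mathcal A$ of schedules is compact and metrizable in the weak* topology of $L^\infty[0,\infty)$. Attacks in the secret game correspond to Borel probability measures on $\mathcal A$, which form a compact convex set. Let $\PP_0$ be the law of $Y^0$. A rule corresponds to its survival process $\rho_t=\PP(\tau>t\mid Y)$, which is adapted, nonincreasing and $[0,1]$-valued. These processes form a convex weak* compact subset of $L^\infty(\PP_0\otimes e^{-rt}dt)$; this is the usual compactness of randomized stopping times \cite{BC,TV}.

Let $L_t^\delta$ be the density of the law of $Y^\delta$ on $[0,t]$ with respect to $\PP_0$. Then
\[
D(\delta,\rho)=\int_0^\infty e^{-rt}\delta_t\,\E_0[L^\delta_t\rho_t]\,dt,\qquad F(\rho)=1-r\int_0^\infty e^{-rt}\,\E_0[\rho_t]\,dt .
\]
For any mixture of schedules, $J$ is therefore affine and weak* continuous in $\rho$.

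Now fix $\rho$ and let $\delta^n\to\delta$ in $\mathcal A$. Then $Y^{\delta^n}\to Y^\delta$ locally uniformly. For each $t$, the densities $L^{\delta^n}_t$ are bounded in $L^2(\PP_0)$, so they converge weakly in $L^2(\PP_0)$ to $L_t^\delta$. Hence the functions $t\mapsto\E_0[L_t^{\delta^n}\rho_t]\in[0,1]$ converge in $L^1(e^{-rt}dt)$, and $D(\delta^n,\rho)\to D(\delta,\rho)$. Thus $J$ is also affine and continuous in the mixture. Sion's minimax theorem \cite{Sion} and the compactness of both sets give a saddle point.
\end{proof}

\begin{proposition}\label{strict}
Let $q_0<p$. Then $\Us=U(q_0)$ if and only if $r\sigma^2\ge M^2$.
\end{proposition}
\begin{proof}
If $r\sigma^2\ge M^2$, the public equilibrium attack is the constant $M$, so that equilibrium is also one of the secret game. Suppose that $r\sigma^2<M^2$ and $\Us=U(q_0)$. By Proposition \ref{exist}, there is a mixture $\mu$ of schedules with
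\begin{equation}\label{mu}
J(\mu,\tau)\ge U(q_0)\quad\text{for every rule }\tau .
\end{equation}
Taking $\tau=\tau_p$ gives $D(\mu,\tau_p)\ge V(q_0)$. By \eqref{HCV}, $\mu$-almost every $\delta$ satisfies
\[
\int_0^\infty e^{-rt}(M-\delta_t)\,\E\big[\lambda(q_t);\,t<\tau_p\big]\,dt=0 .
\]
Under $\PP_0$, equation \eqref{q} defines a nondegenerate diffusion on $(0,1)$, so $\{q_t<q^*,\ t<\tau_p\}$ has positive probability for every $t>0$. By equivalence of laws, the same holds under $\delta$. Hence $\delta_t=M$ for almost every $t$, and $\mu$ is the constant attack $M$.

Let $\pi_t$ be the defender's posterior against this constant attack. It is a martingale with $d\langle\pi\rangle_t=\sigma^{-2}M^2\pi_t^2(1-\pi_t)^2dt$. Let $\tau$ be the first time it reaches $p$. By \eqref{HCU},
\[
-rU+\tfrac1{2\sigma^2}q^2(1-q)^2M^2U''+qM=-\frac{q(M-\alpha)^2}{2\alpha}\qquad\text{on }(0,p).
\]
It\^o's formula and $U(p)=l(1-p)$ now give
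\[
J(M,\tau)=\E\Big[\int_0^\tau e^{-rt}M\pi_t\,dt+e^{-r\tau}l(1-p)\Big]=U(q_0)-\E\int_0^\tau e^{-rt}\,\frac{\pi_t(M-\alpha(\pi_t))^2}{2\alpha(\pi_t)}\,dt .
\]
With positive probability, $\pi$ spends positive time in $(q^*,p)$ before $\tau$. Thus $J(M,\tau)<U(q_0)$, which contradicts \eqref{mu}.
\end{proof}

\section{Proof of Theorem \ref{gini}}

We work in the normalized game and put
\[
z=\sqrt{2\log K},\qquad B_t=\int_0^te^{-s/2}dW_s,\qquad Z=B_\infty,\qquad\gamma=\gamma(\bG).
\]
The assumption on $M$ becomes $M\ge z$, and the expansion becomes $U_{\bG}/q_0=z-\gamma+o(1)$.

\subsection{A Rule for the Defender}

The defender divides time into windows and applies a running chi-square test to the discounted window totals. Such statistics are classical in the detection of signals of unknown shape \cite{IS}. For $z>1$, set
\[
\varepsilon=z^{-1/2},\qquad n=1+\lceil2\varepsilon^{-1}\log z\rceil,\qquad\zeta=z+z^{-1/4}.
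\]
Let $t_i=i\varepsilon$ for $0\le i<n$, $t_n=\infty$, and $d_i=e^{-t_{i-1}}-e^{-t_i}$. For a process $P$ with $P_0=0$, let $\hat P_t\in\mathbb R^n$ have coordinates $(P_{t\wedge t_i}-P_{t\wedge t_{i-1}})/\sqrt{d_i}$. The unit vector $u=(\sqrt{d_i})_{i\le n}$ satisfies $\langle u,\hat P_t\rangle=P_t$. With $X_t=\int_0^te^{-s/2}dY_s$, the rule is
\[
\tau=\inf\{t:|\hat X_t|\ge\zeta\}.
\]

\begin{proposition}\label{upper}
As $K\to\infty$, we have $KF(\tau)\to0$ and $\sup_\Delta D(\Delta,\tau)\le z-\gamma+o(1)$, uniformly in $M$ and $\bG$.
\end{proposition}
\begin{proof}
{\bf Step 1: false alarms.} The process $\hat B$ is a martingale, and $\hat B_\infty$ is standard normal in $\mathbb R^n$. Doob's inequality for $\exp(\frac12(1-\zeta^{-2})|\hat B_t|^2)$ gives $F(\tau)\le\zeta^ne^{-(\zeta^2-1)/2}$. Hence $KF(\tau)\le\exp(n\log\zeta+\frac12-z^{3/4})\to0$.

\medskip
{\bf Step 2: a profitable attack is close to $\zeta u$.} Fix an attack, so that $X=A+B$, and write $D=\E A_\tau$. Since $\gamma\le\E|Z|\le1$, we may assume that $D\ge\zeta-1$. Optional sampling gives $\E X_\tau=D$ and $\E|\hat B_\tau|^2\le n$. We have $|\hat X_\tau|\le\zeta$, also when $\tau=\infty$. Therefore $\E|\hat X_\tau-\zeta u|^2\le2\zeta^2-2\zeta D\le2\zeta$, and for large $z$,
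\begin{equation}\label{close}
\E|\hat A_\tau-\zeta u|^2\le4\zeta+2n\le5\zeta .
\end{equation}
Let $N$ be the largest $i\le n$ with $t_{i-1}\le\tau$. The coordinates of $\hat A_\tau$ after the $N$th vanish, so \eqref{close} gives $\E e^{-t_N}\le5/\zeta$. Since $d_i\le2\varepsilon e^{-t_i}$ for $i<n$ and $d_n\le z^{-2}$,
\begin{equation}\label{late}
\E d_N=O(z^{-3/2}),\qquad \E e^{-\tau}\le\E[e^{-t_N}+d_N]=O(z^{-1}).
\end{equation}
Consequently, the gain in the last window is negligible:
\begin{equation}\label{last}
\E[A_\tau-A_{t_{N-1}}]\le\zeta\,\E d_N+\E\big[\sqrt{d_N}\,|\hat A_\tau-\zeta u|\big]=O(z^{-1/4}).
\end{equation}

{\bf Step 3: the budget is determined by $Z$.} From $|\hat A_\tau+\hat B_\tau|\le\zeta$, we obtain
\begin{equation}\label{budget}
|\hat A_\tau|^2\le\zeta^2-2\langle\hat A_\tau,\hat B_\tau\rangle=\zeta^2-2\zeta Z+R,\qquad R:=2\zeta(Z-B_\tau)-2\langle\hat A_\tau-\zeta u,\hat B_\tau\rangle .
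\end{equation}
Since $\E(Z-B_\tau)^2=\E e^{-\tau}$, the estimates \eqref{close} and \eqref{late} give $\E|R|=O(\sqrt{zn})=o(z)$.

\medskip
{\bf Step 4: two draws.} Let $\GG=\GG_\infty\vee\sigma(\xi_A)$. The whole path of $A$ is $\GG$-measurable, and $Z$ has the same conditional law given $\GG$ as given $\GG_\infty$. Let $W'$ be a conditionally independent copy of $W$ given $\GG$. Define $\tau',Z',R'$ from $(A,W')$ as $\tau,Z,R$ are defined from $(A,W)$. The two pairs have the same law, so Step 3 applies to both.

Let $a_i$ be the $i$th coordinate of $\hat A_\infty$, and let $s_i=\PP(\tau\ge t_i\mid\GG)$ for $i<n$. Then $s_i^2=\PP(\tau\wedge\tau'\ge t_i\mid\GG)$. By the Cauchy--Schwarz inequality and \eqref{budget},
\begin{align*}
(\E A_{t_{N-1}})^2&=\Big(\E\sum_{i<n}\sqrt{d_i}\,a_is_i\Big)^2\le\E\sum_{i<n}a_i^2s_i^2=\E\sum_{i<n}a_i^21_{\{\tau\wedge\tau'\ge t_i\}}\\
&\le\E\big[|\hat A_\tau|^2\wedge|\hat A_{\tau'}|^2\big]\le\zeta^2-2\zeta\,\E\max\{Z,Z'\}+2\E|R|=\zeta^2-2\zeta\gamma+o(z).
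\end{align*}
Thus $\E A_{t_{N-1}}\le z-\gamma+o(1)$. Adding \eqref{last} completes the proof.
\end{proof}

\subsection{A Strategy for the Attacker}

The attacker follows a fixed schedule up to a time $T_0$. She then consults her information once and applies Lemma \ref{average} to the remaining budget.

\begin{proposition}\label{lower}
As $K\to\infty$, we have $\sup_\Delta\inf_\tau(D+KF)\ge z-\gamma-o(1)$, uniformly over $M\ge z$.
\end{proposition}
\begin{proof}
Let $h=\log K=z^2/2$. Since $\Psi(j)\le\sqrt{2j}\le e^j$, Lemma \ref{early} applies, and it suffices to bound $\E A_{\eta_h}$ from below. Fix $T_0>0$ and put $x_0=z^2e^{-T_0}\le M^2$. Error terms below may depend on $T_0$ but not on $M$.

\medskip
{\bf Step 1: the attack.} For $t\le T_0$, let $\Delta_t=ze^{-t/2}$. Then $A_t=z(1-e^{-t})$ and $h-\ell_t=\frac12z^2e^{-t}-zB_t$. On the event $\Omega_0=\{\sup_{t\le T_0}B_t\le x_0/(4z)\}$, we have $\eta_h>T_0$, and $h-\ell_{T_0}$ equals
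\[
j:=\max\{x_0/2-zB_{T_0},\ x_0/4\}.
\]
Let $H=H_j$ be built from a Brownian motion $\beta$ independent of $\FF_\infty$. After $T_0$, use the schedule of Lemma \ref{average} for the conditional law of $H$ given $\GG_{T_0}$, and let $g$ be its gain function. This defines an attack for $\bG$. By Lemma \ref{tech}(3),
\[
\E A_{\eta_h}\ge\E\big[z(1-e^{-T_0})+e^{-T_0/2}g(H);\ \Omega_0\big].
\]
We have $g(H)\le\sqrt H$, $\E H=2\E j=O(z^2)$, and $\PP(\Omega_0^c)\le\exp(-z^2e^{-2T_0}/32)$. Removing $\Omega_0$ therefore changes the expectation by $o(1)$. With $H'$ a conditionally independent copy of $H$ given $\GG_{T_0}$, Lemma \ref{average} gives
\begin{equation}\label{twostage}
\E A_{\eta_h}\ge z(1-e^{-T_0})+e^{-T_0/2}\,\E\,\psi(H\wedge H')-o(1).
\end{equation}

{\bf Step 2: the remaining budget.} By the definition of $H$, we have $H-x_0=(2j-x_0)-2\beta_H$. Here $|2j-x_0|\le2z|B_{T_0}|$, and $2j-x_0=-2zB_{T_0}$ on $\Omega_0$. Since $\E\beta_H^2=\E H=O(z^2)$,
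\[
\E(H-x_0)^2=O(z^2),\qquad\E(\beta_H-\beta_{x_0})^2=\E|H-x_0|=O(z).
\]
It follows that
\begin{equation}\label{clt}
\E\Big|\frac{H-x_0}{2z}+\tilde Z\Big|\to0,\qquad\text{where }\tilde Z:=B_{T_0}+\beta_{x_0}/z .
\end{equation}
Both $\beta_{x_0}/z$ and $Z-B_{T_0}$ are $N(0,e^{-T_0})$ and independent of $\FF_{T_0}$. Thus $\tilde Z$ and $Z$ have the same conditional law given $\GG_{T_0}$.

\medskip
{\bf Step 3: linearization.} For all $x\ge0$,
\[
\psi(x)\ge\sqrt{x_0}+\frac{x-x_0}{2\sqrt{x_0}}-\frac{(x-x_0)^2}{2x_0^{3/2}} .
\]
For $x\le x_0$, this is the inequality $(s-1)^2\le(s^2-1)^2$ with $s=\sqrt{x/x_0}$. For $x\ge x_0$, it holds because $\psi'$ is Lipschitz on $[x_0,\infty)$ with constant $\frac14x_0^{-3/2}$. Take $x=H\wedge H'$ and multiply by $e^{-T_0/2}=\sqrt{x_0}/z$. The quadratic term then has expectation $O(1/z)$, so \eqref{twostage} and \eqref{clt} give
\[
\E A_{\eta_h}\ge z-\gamma_{T_0}-o(1),
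\]
where $\gamma_t$ is defined like $\gamma$, with $\GG_t$ in place of $\GG_\infty$.

Finally, $\gamma_t=\int_{\mathbb R}\E[G_t(x)(1-G_t(x))]\,dx$, where $G_t(x)=\PP(Z\le x\mid\GG_t)$. The integrand is at most $\PP(Z\le x)\PP(Z>x)$. Martingale convergence and dominated convergence give $\gamma_t\to\gamma$. Since $T_0$ is arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gini}]
Write $c(K)=\inf_\tau\sup_\Delta(D+KF)=U_{\bG}/q_0$. Propositions \ref{upper} and \ref{lower} give $c(K)=z-\gamma+o(1)$, and the rule in Proposition \ref{upper} depends only on $K$. Let $(\Delta,\tau)$ be an equilibrium. Since $\Delta$ maximizes $D(\cdot,\tau)$, using $\tau$ in the game with $K/2$ and the same $M$ gives
\[
c(K/2)\le D(\Delta,\tau)+\tfrac12KF(\tau)=c(K)-\tfrac12KF(\tau).
\]
The expansion shows that $c(K)-c(K/2)\to0$. Hence $KF(\tau)\to0$ and $D(\Delta,\tau)=c(K)+o(1)$.
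\end{proof}

\section{Numerical Illustrations}

If the attacker's observations are jointly Gaussian with $W$, then $\gamma(\bG)=\sqrt{\operatorname{Var}(Z\mid\GG_\infty)/\pi}$. The table shows the fraction of the full value $\sigma/\sqrt{2\pi r}$ that survives several leaks, in the limit of Theorem \ref{gini}.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}
\hline
What the attacker observes & Fraction that survives\\
\hline
Nothing & $1$\\
The signal plus independent Brownian noise of intensity $\tilde\sigma$ & $\tilde\sigma/\sqrt{\sigma^2+\tilde\sigma^2}$\\
The signal up to time $d$ only & $e^{-rd}$\\
The values of the signal at times $d,2d,3d,\dots$ & $\big(1-\frac{2}{rd}\tanh\frac{rd}2\big)^{1/2}$\\
The whole signal with delay $d$ & $0$\\
\hline
\end{tabular}
\end{center}

The bound \eqref{bound} is approached as $K\to\infty$, and secrecy can be worth much less for moderate $K$. The global average calibration in \cite{HC} is $M=100$, $l=1.52$, $r=0.39$, $\sigma=4.1$ and $q_0=0.14$, with money in millions of dollars. Here $K\approx2.01$ and $U(q_0)/q_0\approx6.52$, while $\sigma/\sqrt{2\pi r}\approx2.62$.

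A better estimate at these values comes from a constant schedule $m$. The defender's stopping problem against it is solved by the formula for $U$ in \cite[Proposition 3.2(1)]{HC}, whose parameter restriction concerns only the attacker's incentives. Below the stopping threshold, his minimal cost per attack is
\[
\frac mr\Big[1-\frac1{1+a}\Big(\frac{q_0\,a\,m}{(1-q_0)(1+a)\,r\,l}\Big)^a\Big],\qquad\text{where } a>0,\quad a(1+a)=\frac{2r\sigma^2}{m^2}.
\]
For $m=5.3$, this is about $6.41$. Together with Theorem \ref{main}(3), it shows that complete secrecy lowers the calibrated cost by a positive amount that is less than $2\%$.

\section{Concluding Remark}

In the game of Han and Choi, an attacker who follows a well-chosen schedule, and even announces it, imposes a cost per attack within $\sigma/\sqrt{2\pi r}$ of that imposed by an attacker who watches the signal. When attacks are rare and the intensity bound is large, a leak matters only through what it eventually reveals about one random variable, the discounted noise.

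We have not determined the exact equilibrium strategies of the secret game, or whether the attacker ever needs to randomize. It would also be useful to have a version of \eqref{bound} for partial information that holds at every $K$ and shrinks as the leak becomes complete.

\end{document}
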